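\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\hat{\mathbf u}}
\newcommand{\bv}{\hat{\mathbf v}}
\newcommand{\bp}{\mathbf p}
\newcommand{\bc}{\mathbf c}
\newcommand{\minu}{\mathrm{min}_{\hat u}}
\newcommand{\minv}{\mathrm{min}_{\hat v}}
\newcommand{\maxu}{\mathrm{max}_{\hat u}}
\newcommand{\maxv}{\mathrm{max}_{\hat v}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the parametrization of rank-2\\ Nonnegative Matrix Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lindy, Noferini and Van Dooren that describes, by two parameters, every nonnegative factorization with inner dimension $2$ of a nonnegative matrix of rank $2$. Earlier arguments first bring the unknown factors to a normal form. Here the parameters are read off the endpoints of one interval, attached to the factorization as it is given, and their four bounds are two immediate inclusions. The factors are never rescaled or reordered, no sign pattern is determined, and no inverse is computed. The same interval also gives the uniqueness criterion and the complete list of three way factorizations.
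\end{abstract}

\section{Introduction}

We write $N\ge 0$ (resp.\ $N>0$) when every entry of the real matrix $N$ is nonnegative (resp.\ positive). A \emph{Nonnegative Matrix Factorization} (NMF) of $N\in\R^{m\times n}$ is an identity $N=LR^\top$ with $L,R\ge 0$, and it is a \emph{rank-$2$ NMF} if both factors have two columns. Such factorizations model data with two sources, as in the resolution of chemical mixtures \cite{LS}, latent class analysis \cite{Gilula} and signal separation \cite{MBI}; see \cite{Gillis} for a general account.

Rank two is also mathematically special. Although finding a best approximate rank-$2$ NMF has recently been shown to be NP-hard \cite{Vandaele}, a nonnegative matrix of rank $2$ always has an exact one \cite{CR,Thomas}, and usually has many. The main theorem of Lindy, Noferini and Van Dooren \cite[Theorem 2.8]{LNV} lists them all in terms of the Singular Value Decomposition (SVD). The purpose of this note is to prove that theorem with fewer steps. The proof uses only coordinates with respect to a basis. It does not assume that a rank-$2$ NMF exists, and it relies on no result from the cited papers.

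Matrices are in uppercase and vectors in bold lowercase. The letter $D$ always denotes a $2\times2$ diagonal matrix with positive diagonal, and $P$ a $2\times 2$ permutation matrix. The remaining notation agrees with \cite{LNV}, to ease comparison.

Section \ref{sec:exact} is organized as follows. Subsection \ref{sec:geom} restates the bounds on the parameters as inclusions of intervals. Subsection \ref{sec:param} proves the parametrization, Theorem \ref{th:main}, and compares the proof with earlier ones. Subsection \ref{sec:three} extends it to three factors in Theorem \ref{th:three}. Section \ref{sec:concl} contains some final comments.

\section{Exact factorizations in rank $2$}\label{sec:exact}

Several ideas in this section have a long history. The description of two-component factorizations by two feasible ranges goes back to Lawton and Sylvestre \cite{LS}; see also \cite{Gilula,MBI,NS}, and \cite{KG} for the symmetric case. Closest to our argument is the classical view of an NMF as a cone, or a simplex, nested between the data and the nonnegative orthant \cite{CR,Thomas,Vavasis}. In rank $2$ this gives three nested segments \cite[Section 2]{GR}. Locating the edges of a planar cone by following a line until an entry vanishes is standard too; for instance, \cite[Section 2.2]{GW} does this for the cone of nonnegative vectors in the column space. What we add is the use of this device on the coordinates relative to the unknown factor $L$, in place of a normalization.

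Throughout, $N\ge0$ is an $m\times n$ matrix of rank $2$ with scaled SVD
\begin{equation}\label{eq:svd}
N=\widehat U\widehat V^\top=\bu_1\bv_1^\top+\bu_2\bv_2^\top,\qquad \bu_1>0,\quad \bv_1>0.
\end{equation}
Here the columns $\bu_k$ of $\widehat U$ and $\bv_k$ of $\widehat V$ are the singular vectors multiplied by $\sigma_k^{1/2}$. These are the hypotheses of \cite[Theorem 2.8]{LNV}. (That theorem also excludes zero rows and columns, which \eqref{eq:svd} does automatically.) Set
\[
x_i:=\frac{\hat u_{i,2}}{\hat u_{i,1}},\qquad y_j:=\frac{\hat v_{j,2}}{\hat v_{j,1}},
\]
and let $\minu,\maxu$ (resp.\ $\minv,\maxv$) be the least and the greatest of the $x_i$ (resp.\ $y_j$). A nonzero vector orthogonal to a positive vector has entries of both signs, so
\begin{equation}\label{eq:signs}
\minu<0<\maxu,\qquad \minv<0<\maxv .
\end{equation}

\subsection{A reformulation on a line}\label{sec:geom}

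Consider the line
\[
\bp(t):=\bu_1+t\,\bu_2,\qquad t\in\R .
\]
It lies in the column space of $N$, and any two distinct points on it are linearly independent. Three facts can be read off the definitions.
\begin{enumerate}
\item[(a)] The $j$-th column of $N$ is $\hat v_{j,1}\,\bp(y_j)$.
\item[(b)] The $i$-th entry of $\bp(t)$ is $\hat u_{i,1}(1+tx_i)$. Hence $\bp(t)\ge0$ if and only if $-1/\maxu\le t\le-1/\minu$.
\item[(c)] For $t_1,t_2>0$,
\[
\widehat U\,T=\begin{bmatrix}\bp(t_1)& t_2\,\bp(-1/t_2)\end{bmatrix},
\qquad\text{where}\quad
T=T(t_1,t_2):=\begin{bmatrix}1&t_2\\ t_1&-1\end{bmatrix}.
\]
In particular $\widehat UT$ has independent columns, so $T$ is invertible.
\end{enumerate}
Call a pair $t_1,t_2>0$ \emph{admissible} if
\begin{equation}\label{eq:bounds}
\maxv\le t_1\le-1/\minu,\qquad \maxu\le t_2\le-1/\minv .
\end{equation}
Since $t\mapsto-1/t$ is increasing for $t>0$, comparing endpoints shows that this is the same as
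\begin{equation}\label{eq:nested}
[\minv,\ \maxv]\ \subseteq\ [-1/t_2,\ t_1]\ \subseteq\ [-1/\maxu,\ -1/\minu].
\end{equation}

\subsection{The family of all rank-$2$ NMFs}\label{sec:param}

\begin{theorem}[{\cite[Theorem 2.8]{LNV}}]\label{th:main}
Let $N\ge0$ have rank $2$ and scaled SVD \eqref{eq:svd}. The rank-$2$ NMFs $N=LR^\top$ are exactly those given by
\begin{equation}\label{eq:LR}
L=\widehat U\,TDP,\qquad R^\top=(TDP)^{-1}\widehat V^\top,
\end{equation}
where $T=T(t_1,t_2)$ for an admissible pair, $D$ is any positive diagonal scaling, and $P$ is any permutation matrix. Moreover, admissible pairs exist.
\end{theorem}

\begin{proof}
Let $N=LR^\top$ be a rank-$2$ NMF. The columns of $L$ are a basis of the column space of $N$, so $\bp(t)=L\,\bc(t)$ for a unique $\bc(t)\in\R^2$, which is affine in $t$. Consider the closed interval
\[
K(L):=\{t\in\R:\ \bc(t)\ge0\}.
\]
By (a), $\hat v_{j,1}\bc(y_j)$ is the $j$-th column of $R^\top\ge0$, so $K(L)$ contains every $y_j$. Since $L\ge0$, we have $\bp(t)\ge0$ on $K(L)$. By (b), $K(L)$ therefore lies between the first and the last interval of \eqref{eq:nested}. In view of \eqref{eq:signs}, this means that $K(L)=[-1/t_2,t_1]$ for an admissible pair.

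At each endpoint of $K(L)$ an entry of $\bc$ vanishes, for otherwise the interval would extend further. Thus $\bp(t_1)$ and $\bp(-1/t_2)$ are nonnegative multiples of columns of $L$. Being independent, they are positive multiples of different columns. By (c), this says that $L=\widehat UTDP$, and cancelling $\widehat U$ in $LR^\top=\widehat U\widehat V^\top$ gives \eqref{eq:LR}.

Conversely, define $L$ and $R$ by \eqref{eq:LR} from an admissible pair, so that $N=LR^\top$. The second inclusion in \eqref{eq:nested} gives $L\ge0$, by (b) and (c). The first makes every $\bp(y_j)$ a convex combination of $\bp(t_1)$ and $\bp(-1/t_2)$. By (a) and (c), the columns of $N$ then have nonnegative coordinates in the basis $L$, that is, $R\ge0$.

Finally, by (a) and (b), the hypothesis $N\ge0$ says that the first interval of \eqref{eq:nested} lies in the last. Taking it as the middle interval gives an admissible pair.
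\end{proof}

\begin{remark}\label{rem:compare}
The earlier routes to this result that we know of start by normalizing the unknown factorization.
\begin{enumerate}
\item In \cite{LNV}, the matrix $X$ with $L=\widehat UX$ is shown to have no zero entry. It is scaled up to two unknown signs, permuted to fix the sign of its determinant, and inverted. Four systems of inequalities then yield first four signs and then the four bounds. A separate lemma shows that the bounds can be met.
\item In the nested polytope approach, as presented in \cite[Section 2]{GR}, one rescales $N$ and $L$ to be column stochastic and checks that $R^\top$ becomes so too. This yields nested segments in the probability simplex. To reach \eqref{eq:bounds} and \eqref{eq:LR}, one must still order their endpoints and project them onto the line $\bp$.
\item One can avoid that projection by scaling the coefficients of the dominant singular vector to $1$, as is customary in chemometrics \cite{NS}. One must then first prove that these coefficients are positive, and again order the two columns.
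\end{enumerate}
In the proof above, these preparations are replaced by the observation that an entry of $\bc$ vanishes at an endpoint of $K(L)$. The bounds come first, and $D$, $P$ and the sign pattern of $T$ follow together from that observation. The only inequality ever solved is $1+tx_i\ge0$. The last two routes can themselves be made short, so the saving over them is more modest than the saving over the first.
\end{remark}

The next corollary shows that $K(L)$ determines the factorization up to scaling and permutation. Its last assertion is the uniqueness criterion of \cite[Corollary 2.9]{LNV}.\footnote{There, the second equality of \eqref{eq:unique} is misprinted with $\minv$ in place of $\minu$.}

\begin{corollary}\label{cor:unique}
For $L$ as in \eqref{eq:LR}, we have $K(L)=[-1/t_2,t_1]$. Hence the rank-$2$ NMFs of $N$, up to scaling and permutation, correspond bijectively to the admissible pairs. There is only one of them if and only if
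\begin{equation}\label{eq:unique}
\maxu\,\minv=-1,\qquad \maxv\,\minu=-1.
\end{equation}
\end{corollary}

\begin{proof}
If $t=\lambda t_1+(1-\lambda)(-1/t_2)$, then $\bp(t)=\lambda\bp(t_1)+(1-\lambda)\bp(-1/t_2)$. So $\bc(t)\ge0$ exactly when $0\le\lambda\le1$, which is the first claim. Positive scalings and permutations of the columns of $L$ do not change $K(L)$, so distinct pairs give inequivalent NMFs, and the bijection follows from Theorem \ref{th:main}. Condition \eqref{eq:unique} says that both ranges in \eqref{eq:bounds} are single points.
\end{proof}

\begin{example}\label{ex}
Let $\bu_1=\bv_1=(6,3)^\top$ and $\bu_2=-\bv_2=(-1,2)^\top$. Then $\bp(t)=(6-t,\,3+2t)^\top$, and \eqref{eq:nested} reads $[-\frac23,\frac16]\subseteq[-1/t_2,t_1]\subseteq[-\frac32,6]$. For the NMF
\[
N=\begin{bmatrix}35&20\\20&5\end{bmatrix}
=\begin{bmatrix}7&1\\1&1\end{bmatrix}\begin{bmatrix}5/2&5/2\\35/2&5/2\end{bmatrix}
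\qquad\text{we find}\qquad
\bc(t)=\frac12\begin{bmatrix}1-t\\5(1+t)\end{bmatrix}.
\]
So $K(L)=[-1,1]$ and $t_1=t_2=1$. The endpoint values $\bc(1)=(0,5)^\top$ and $\bc(-1)=(1,0)^\top$ show that $D=\mathrm{diag}(\frac15,1)$ and that $P$ exchanges the columns.
\end{example}

\subsection{Three way nonnegative factorizations}\label{sec:three}

A \emph{three way} rank-$2$ NMF is an identity $N=LMR^\top$ with $L,M,R\ge0$ and $M\in\R^{2\times2}$. A family of these is constructed in \cite[Theorem 2.12]{LNV}, and its completeness is noted in \cite[Remark 2.13]{LNV}. Both facts amount to inserting one more interval in \eqref{eq:nested}.

\begin{theorem}\label{th:three}
Let $N$ be as in Theorem \ref{th:main}. Its three way rank-$2$ NMFs are exactly those given by
\[
L=\widehat UX,\qquad M=X^{-1}Y,\qquad R^\top=Y^{-1}\widehat V^\top,
\]
where $X=T(\overline t_1,\underline t_2)D_1P_1$ and $Y=T(\underline t_1,\overline t_2)D_2P_2$ for positive diagonal scalings $D_k$ and permutation matrices $P_k$, and
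\begin{equation}\label{eq:three}
\maxv\le\underline t_1\le\overline t_1\le-1/\minu,\qquad
\maxu\le\underline t_2\le\overline t_2\le-1/\minv .
\end{equation}
\end{theorem}

\begin{proof}
Given a three way NMF, apply Theorem \ref{th:main} to $N=L(MR^\top)$ and to $N=(LM)R^\top$. This yields the three formulae, with both $(\overline t_1,\underline t_2)$ and $(\underline t_1,\overline t_2)$ admissible. Conversely, for any two admissible pairs the formulae give $N=LMR^\top$, and $L,R\ge0$ by Theorem \ref{th:main}.

It remains to decide when $M\ge0$. Since $LM=\widehat UY$, fact (c) shows that the columns of $M$ are, in some order, positive multiples of $\bc(\underline t_1)$ and $\bc(-1/\overline t_2)$. Thus $M\ge0$ if and only if $\underline t_1$ and $-1/\overline t_2$ lie in $K(L)$, which is $[-1/\underline t_2,\overline t_1]$ by Corollary \ref{cor:unique}. This holds exactly when $\underline t_1\le\overline t_1$ and $\underline t_2\le\overline t_2$.
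\end{proof}

\begin{remark}
Because $T(t_1,t_2)^2=(1+t_1t_2)I_2$, the factors in Theorem \ref{th:three} agree with those of \cite[Theorem 2.12]{LNV}, up to permutations and a renaming of the scalings. In the bounds printed there, the subscripts $\hat u$ and $\hat v$ should be interchanged, as in \eqref{eq:three}. Otherwise $\underline t_2=\frac16$ would be allowed in Example \ref{ex}, and $L$ would have a column proportional to $(2,-\frac32)^\top$.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

Orthogonality of the singular vectors was used only to obtain \eqref{eq:signs}. The results therefore hold for any decomposition \eqref{eq:svd} in which $\bu_2$ and $\bv_2$ have entries of both signs.

The rank assumption, on the other hand, is essential at the endpoint step. A vector in $\R^2$ with a zero entry lies on a coordinate axis, and so singles out a column of $L$. In higher rank the two inclusions persist, but they lead to the problem of nesting a simplex between two polytopes, which is NP-hard when the rank is part of the input \cite{Vavasis}.

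\end{document}
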